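\documentclass[10pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\privsc}{\mathtt{PrivSC}}
\newcommand{\compress}{\mathtt{Compress}}
\newcommand{\enc}{\mathtt{enc}}
\newcommand{\dec}{\mathtt{dec}}
\newcommand{\shrink}{\mathtt{shrink}}
\newcommand{\round}{\mathtt{round}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qn}[1]{\lVert #1\rVert_{\Q}}
\newcommand{\en}[1]{\lVert #1\rVert_2}
\newcommand{\Ot}{\widetilde{O}}

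\title{Private Synthetic Data in the Memory of a Non-Private Summary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private synthetic data generator for a stream is limited by the bits it can store and by the noise it must add. Known generators for a general workload of linear queries either keep many counters or buffer enough records to run an offline mechanism. Both approaches can use polynomially more memory than a non-private summary of the same accuracy.

We show that on long streams this gap is unnecessary, for every workload. Let $e_H$ be the least error of any non-private $H$-bit summary, and let $\Gamma_\star$ be the factorization norm of a workload of $k$ queries. Our generator, $\privsc$, makes one pass over $n$ records in arbitrary order, stores $n^{o(1)}H$ bits, is $(\eps,\delta)$-differentially private, and has expected error
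\[
n^{o(1)}\Big(e_H+\frac{\Gamma_\star\sqrt{\log k\log(1/\delta)}}{\eps n}\Big).
\]
Both terms are necessary when $\eps n\ge k$ and $\delta$ is inverse polynomial in $n$. In that range, this determines the trade-off between memory, privacy and accuracy up to $n^{o(1)}$ factors. The main tool is a compression map that is Lipschitz in a Euclidean norm while being accurate on every query.

As a consequence, for polynomially many counting queries on $d$-bit records, synthetic data with error $\alpha$ can be generated from a polynomially long stream in $d^{1+o(1)}/\alpha^2$ bits of total space, even under pure differential privacy. At constant accuracy this is optimal up to $d^{o(1)}$. The previous general bounds were $d^{3/2}$ for approximate privacy and $d^2$ for pure privacy.
\end{abstract}

\section{Introduction}

Synthetic data lets a curator answer many queries at the price of one private release. When the records arrive in a stream, the generator must also be built in little memory. Holland, Camtepe, Thapa and Xue~\cite{holland} studied this problem for the Wasserstein distance. Their generator, $\mathtt{PrivHP}$, has an error bound with two parts, one due to noise and one due to limited memory. Their construction relies on a hierarchical partition of the domain and comes without a matching lower bound. It leaves a basic question: how much memory does private synthetic data need, and is it more than a non-private summary needs?

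There is reason to expect that it is more. Consider the three-way marginals of $d$-bit records. A sample of $O(\log d)$ records preserves all of them to constant accuracy and occupies $O(d\log d)$ bits. A private algorithm must aggregate about $\sqrt d$ records~\cite{buv}, or $d$ records under pure privacy~\cite{ht}. Buffering these records costs $d^{3/2}$ or $d^2$ bits, and keeping a counter for each marginal costs $d^3$.

We prove that the extra memory is not needed once the stream is long enough. Our generator, $\privsc$ (Private Stable Compression), combines the memory of the best non-private summary with the noise of the best factorization mechanism, up to subpolynomial factors. It makes no assumption on the queries or on the order of the stream.

\subsection{Problem and Solution}

Let $\Omega$ be a finite domain, and let $\X=(X_1,\dots,X_n)\in\Omega^n$ be a stream of known length $n\ge3$ with empirical measure $\mu_\X$. A \emph{workload} is a set $\Q$ of $k\ge2$ functions $q:\Omega\to[0,1]$. We write $q(\mu)=\int q\,d\mu$ and measure error by
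\[
W_\Q(\mu,\nu)=\max_{q\in\Q}|q(\mu)-q(\nu)|.
\]
This covers marginals, range queries, and the $1$-Wasserstein distance on a finite metric space of diameter at most one. A \emph{generator} reads the stream once and outputs a distribution $\nu$ from which synthetic records can be drawn. Its \emph{memory} is the number of bits it retains after each record, including the last. Its \emph{working space} also counts the scratch space used to process a record and to produce the output.

Without privacy, one can summarize blocks of the stream, merge adjacent summaries, and round the result to a short description. Rounding is discontinuous, so one record can move the final summary by as much as the approximation error. We replace rounding by an operation that is Lipschitz up to a negligible additive term. The generator has four steps:
\begin{enumerate}
\item Embed the records in a Euclidean space in which the queries are linear.
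\item Cut the stream into a hierarchy of blocks, and keep a short code for the mean of each finished block.
\item Compute these codes by a map that is stable in the Euclidean norm and accurate on every query.
\item Add Gaussian noise at the root and round the result to a distribution.
\end{enumerate}
The difficulty is that the third step involves two norms. Vectors that nearly agree on all queries can be far apart in Euclidean distance, and a tiny Euclidean error can spoil a query. We therefore encode in rounds. Each round discards the part of the residual that is small on all queries and sketches the rest. We show that the part still to be encoded contracts geometrically.

\subsection{Main Result}

Two quantities describe the limits of the problem. A \emph{codebook} of size $2^H$ and radius $\gamma$ is a list of $2^H$ distributions, called codewords, such that each $\mu_\X$ with $\X\in\Omega^n$ is within $\gamma$ of one of them in $W_\Q$. The \emph{entropy number} $e_H$ is the least such radius. It is the best error of a deterministic $H$-bit summary computed offline and without privacy.

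Fix $x_0\in\Omega$. A \emph{factorization} of width $\Gamma$ consists of a map $\phi:\Omega\to\R^r$ and vectors $R_q\in\R^r$ with
\begin{equation}\label{eq:fact}
q(x)-q(x_0)=\langle R_q,\phi(x)\rangle,\qquad \en{\phi(x)}\le1,\qquad \en{R_q}\le\Gamma
\end{equation}
for all $q$ and $x$. The least width $\Gamma_\star\le\sqrt k$ is the $\gamma_2$ norm of the matrix $(q(x)-q(x_0))_{q,x}$. Throughout, $\Lambda$ denotes a factor $\exp(O(\log^{3/4}n))=n^{o(1)}$ with an absolute implied constant.

\begin{theorem}\label{thm:main}
Let $\Q$ be any workload, let $H\ge1$ be an integer, and let $1/n\le\eps\le1$ and $0<\delta\le1/2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\privsc$ is $(\eps,\delta)$-differentially private, uses $\Lambda H$ bits of memory, and on every stream satisfies
\[
\E[W_\Q(\mu_\X,\nu)]\le\Lambda\Big(e_H+\frac{\Gamma_\star\sqrt{\log k\log(1/\delta)}}{\eps n}\Big).
\]
An $\eps$-differentially private variant satisfies the same bounds with $H$ in place of $\log(1/\delta)$.
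\item If $\eps n\ge k$ and $\delta\le\eps/10$, then every $(\eps,\delta)$-differentially private generator with fewer than $H$ bits of memory has, on some stream,
\[
\E[W_\Q(\mu_\X,\nu)]=\Omega\Big(e_H+\frac{\Gamma_\star}{\eps n\log^2k}\Big).
\]
\end{enumerate}
\end{theorem}

When $\eps n\ge k$ and $n^{-O(1)}\le\delta\le\eps/10$, the logarithms are absorbed by $\Lambda$ and the two parts match. The first term in (b) holds without privacy, and the second holds without a memory limit. Imposing both constraints therefore costs essentially the sum of their separate costs. Part (b) is assembled from known arguments; our contribution is part (a).

For polynomially many counting queries, Corollary~\ref{cor:counting} implements the generator in $d^{1+o(1)}/\alpha^2$ bits of working space. For short streams, Theorem~\ref{thm:short} attains the optimal offline stream length in near-optimal memory, given logarithmically many passes or a random order.

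The results have three limitations. The algorithms take exponential time; under cryptographic assumptions, polynomial time is impossible already for two-way marginals~\cite{uv}. Only the output is private, and the internal state is not. Finally, we do not determine the optimal one-pass error on short streams in arbitrary order, or the optimal noise term under pure privacy.

\subsection{Organization of the Paper}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:summary} constructs the summary. Section~\ref{sec:synthetic} turns it into a private generator and states the guarantees. Section~\ref{sec:measure} analyzes one compression, Section~\ref{sec:proof} proves the utility bound, and Section~\ref{sec:cor} bounds the working space. The remaining proofs are in the appendices.

\section{Related Work}\label{sec:related}

\begin{table}[t]
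\centering
\begin{tabular}{|l||c|c|c|c|}\hline
\textbf{Method} & \textbf{Privacy} & \textbf{Access} & \textbf{Stream length} & \textbf{Memory}\\ \hline\hline
Sampling & none & one pass & any & $d$\\ \hline
Gaussian mechanism & $(\eps,\delta)$ & one pass & $k^{1/2}$ & $k$\\ \hline
Buffering \cite{ks} with \cite{hr} & $(\eps,\delta)$ & one pass & $d^{1/2}$ & $d^{3/2}$\\ \hline
Buffering \cite{ks} with \cite{blr} & $\eps$ & one pass & $d$ & $d^2$\\ \hline\hline
Corollary~\ref{cor:counting} & $(\eps,\delta)$ & one pass & $k^{1/2}$ & $d$\\ \hline
Corollary~\ref{cor:counting} & $\eps$ & one pass & $(kd)^{1/2}$ & $d$\\ \hline
Theorem~\ref{thm:short} & $(\eps,\delta)$ & $O(\log k)$ passes, or random order & $d^{1/2}$ & $d$\\ \hline
\end{tabular}
\caption{Synthetic data for $k=d^{O(1)}$ counting queries on $d$-bit records, with constant error, constant $\eps$, and $\delta=d^{-O(1)}$. Memory is in bits. Factors $d^{o(1)}$ and logarithms of the stream length are omitted.}
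\label{tab:compare}
\end{table}

\subsection{Privacy on Data Streams}

$\mathtt{PrivHP}$~\cite{holland} prunes and sketches the hierarchical mechanism of He, Vershynin and Zhu~\cite{hvz}. It is efficient and specific to the Wasserstein distance. The closest result for general workloads is due to Kaplan and Stemmer~\cite{ks}, who apply an offline mechanism to consecutive buffers. Each buffer must hold as many records as that mechanism requires. Table~\ref{tab:compare} compares the resulting bounds. Random projections save memory for covariance queries~\cite{bbds} and for error averaged over the queries~\cite{nikolov}, but we know of no earlier near-linear bound for the maximum error on three-way marginals.

Privacy does cost memory in other models. Dinur, Stemmer, Woodruff and Zhou~\cite{dswz} proved a cryptographic separation in which a long query arrives after the data. Epasto, Lyu and Manurangsi~\cite{elm} proved an unconditional separation for user-level privacy under continual release. Theorem~\ref{thm:main} rules out such a separation, up to $n^{o(1)}$ factors in memory and error, for a fixed workload on a long stream.

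\subsection{Non-Streaming Private Synthetic Data}

Selecting a synthetic dataset from a codebook goes back to Blum, Ligett and Roth~\cite{blr}. Boosting for queries~\cite{drv} and private multiplicative weights~\cite{hr} need about $\sqrt d/(\eps\alpha^2)$ records, which is optimal for worst-case workloads~\cite{buv}. Factorization mechanisms~\cite{li} add Gaussian noise to the exact mean of $\phi$. They are nearly optimal for every workload on large datasets~\cite{ntz,enu}, but storing that mean can take $k$ counters. The privacy term of our lower bound follows the discrepancy method of Muthukrishnan and Nikolov~\cite{mn}.

\subsection{Stable Compression}

Cohen, DeVore, Petrova and Wojtaszczyk~\cite{cdpw} combined the Johnson--Lindenstrauss lemma with Kirszbraun's theorem to obtain Lipschitz encoders and decoders of optimal dimension in Hilbert space. We use their construction as a primitive. In other norms their bounds lose a power of the code dimension. We avoid that loss by asking for stability in one norm and accuracy in another. Our rounds resemble iterative soft thresholding~\cite{ddd}, and our hierarchy of blocks is the merge-and-reduce scheme~\cite{bs}.

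\section{Preliminaries}\label{sec:prelim}

\subsection{Privacy}

Streams are \emph{neighbors} if they differ in one position. An algorithm $\mathcal M$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal M(\X)\in Z]\le e^\eps\Pr[\mathcal M(\X')\in Z]+\delta$ for all neighbors $\X,\X'$ and all events $Z$. The case $\delta=0$ is called pure privacy. We use post-processing, composition and group privacy as in~\cite{dr}.

\begin{lemma}[{\cite[Theorem A.1]{dr}}]\label{lem:gauss}
Suppose $\en{f(\X)-f(\X')}\le\Delta$ for all neighbors, and let $\eps\le1$. Then $f(\X)+N(0,\sigma^2I)$ is $(\eps,\delta)$-differentially private for $\sigma=2\Delta\sqrt{\ln(2/\delta)}/\eps$.
\end{lemma}

\subsection{Utility}

Fix a factorization of width $\Gamma>0$. We may assume $\phi(x_0)=0$. Write $\phi(\mu)=\int\phi\,d\mu$, and define the seminorm $\qn{u}=\max_q|\langle R_q,u\rangle|$. By~\eqref{eq:fact},
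\begin{equation}\label{eq:norms}
W_\Q(\mu,\nu)=\qn{\phi(\mu)-\phi(\nu)},\qquad \qn{u}\le\Gamma\en{u}.
\end{equation}
Let $B_\tau=\{u:\qn u\le\tau\}$, let $\pi_\tau$ be the Euclidean projection onto this closed convex set, and put
\[
\shrink_\tau(u)=u-\pi_\tau(u).
\]
The Euclidean length of $\shrink_\tau(u)$ is the distance from $u$ to $B_\tau$. The map $F=\shrink_\tau$ is \emph{firmly nonexpansive}:
\begin{equation}\label{eq:firm}
\en{F(u)-F(u')}^2\le\langle F(u)-F(u'),\,u-u'\rangle .
\end{equation}
In particular it is $1$-Lipschitz. Inequality~\eqref{eq:firm} also holds for every proximal map $F(u)=\arg\min_z\{\en{z-u}^2+g(z)\}$ with $g$ finite and convex; see~\cite{bc}. All Lipschitz constants in this paper refer to Euclidean norms.

\subsection{Sketching}

Let $P\subset\R^r$ be a finite set containing $0$. A \emph{codec} for $P$ of dimension $s$ is a $1$-Lipschitz map $\enc:\R^r\to\R^s$ together with a $2$-Lipschitz map $\dec:\R^s\to\R^r$, such that $\enc(0)=0$ and $\dec(\enc(p))=p$ for all $p\in P$.

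\begin{lemma}[\cite{cdpw}]\label{lem:codec}
Every such set has a codec of dimension $O(1+\log|P|)$.
\end{lemma}
\begin{proof}
The Johnson--Lindenstrauss lemma gives a linear map into this dimension that multiplies each distance in $P$ by a factor in $[1/2,1]$. By Kirszbraun's theorem, its restriction to $P$ and the inverse of that restriction extend to the whole spaces with the same Lipschitz constants.
\end{proof}

To store a vector of $\R^s$, we apply the projection $\Pi$ onto the Euclidean ball of radius $2$. We then round each coordinate toward zero to a multiple of $1/(16n\lceil\sqrt s\rceil)$. This map, $\round$, moves a vector by at most $1/(16n)$. A \emph{code} is a point of this grid with norm at most $3$. In grid units, the coordinates of a code are integers of average absolute value $O(n)$. By concavity of the logarithm, their self-delimiting binary representations take $O(s\log n)$ bits in total.

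\section{A Stable Summary in Bounded Memory}\label{sec:summary}

We use the parameters
\[
t=\lceil(\log_2n)^{1/4}\rceil,\qquad b=\lceil n^{1/t}\rceil,\qquad L=t^2,\qquad C=\lceil8n^{2/L}\rceil,\qquad A=L(C+1)+2 .
\]
The hierarchy has height $t\ge2$ and branching factor $b$, and each compression has $L$ rounds. Since $n^{1/t}\le2^{t^3}$ and $A=O(t^2n^{2/t^2})$,
\begin{equation}\label{eq:lambda}
tb,\qquad (O(\log n))^L,\qquad 3^{Lt},\qquad (3A)^t\qquad\text{are all at most }2^{O(t^3)}=\Lambda .
\end{equation}

\subsection{Initialization}

A compressor is specified by a tolerance $\eta\ge\Gamma/n$ and a set $\Y\subset\R^r$ of at most $2^H$ vectors of norm at most $2$. Put $\tau_i=i(C+1)\eta$ and $V_0=\{0\}$. For $i=1,\dots,L$ in turn, let
\[
P_i=\{0\}\cup\{\shrink_{\tau_i}(y-h):y\in\Y,\ h\in V_{i-1}\},
\]
let $(\enc_i,\dec_i)$ be a codec for $P_i$ from Lemma~\ref{lem:codec}, and let
\[
V_i=\{h+\dec_i(c):h\in V_{i-1},\ c\text{ a code}\}.
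\]
None of these objects depends on the stream.

\subsection{Compression}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A vector $u\in\R^r$.}
$h_0\gets0$\;
\For{$i=1,\dots,L$}{
$c_i\gets\round\big(\Pi(\enc_i(\shrink_{\tau_i}(u-h_{i-1})))\big)$\;
$h_i\gets h_{i-1}+\dec_i(c_i)$\;
}
\KwRet $(c_1,\dots,c_L)$, which represents $\compress(u)=h_L=\sum_i\dec_i(c_i)$\;
\caption{Compression with parameters $(\Y,\eta)$.}
\label{alg:compress}
\end{algorithm}

Algorithm~\ref{alg:compress} builds an approximation of $u$ one round at a time. Let $G_i=\dec_i\circ\Pi\circ\enc_i$. This map is $2$-Lipschitz, and it fixes every $p\in P_i$ with $\en p\le2$, because then $\en{\enc_i(p)}\le2$. The proofs of stability and accuracy use only the following description of a round:
\begin{equation}\label{eq:round}
h_i\in V_i,\qquad h_i=h_{i-1}+G_i\big(\shrink_{\tau_i}(u-h_{i-1})\big)+\xi_i,\qquad \en{\xi_i}\le\rho:=\frac1{4n}.
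\end{equation}
Rounding contributes at most $\rho/2$ to $\xi_i$. The other half is reserved for finite precision in Section~\ref{sec:cor}.

\begin{lemma}\label{lem:compress}
Algorithm~\ref{alg:compress} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Its output has $H\cdot(O(\log n))^L$ bits.
\item For all $u,u'\in\R^r$, we have $\en{\compress(u)-\compress(u')}\le3^L(\en{u-u'}+\rho)$.
\item If $y\in\Y$ and $\qn{u-y}\le\eta$, then $\qn{\compress(u)-y}\le(A-1)\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of \textup{(i)} and \textup{(ii)}]
Let $\beta_i$ be the number of bits reserved for $c_1,\dots,c_i$. Then $\log_2|P_i|\le H+\beta_{i-1}+1$, so $H+\beta_i\le O(\log n)\cdot(H+\beta_{i-1})$. This gives (i).

For (ii), let $\Delta=\en{u-u'}$, and let $g_i$ be the distance between the vectors $h_i$ in the two runs. By~\eqref{eq:round}, $g_i\le g_{i-1}+2(\Delta+g_{i-1})+2\rho$. Hence $g_i+\Delta+\rho\le3(g_{i-1}+\Delta+\rho)$, and $g_0=0$.
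\end{proof}

Part (iii) is proved in Section~\ref{sec:measure}.

\subsection{Parsing the Data}

Fix a codebook $\nu_1,\dots,\nu_{2^H}$ of radius $\gamma$. For $0\le\ell\le t$, cut the stream into consecutive \emph{blocks of level $\ell$}, each of length $b^\ell$ except possibly the last. Such a block has at most $m_\ell=\min\{b^\ell,n\}$ records. The only block of level $t$ is the whole stream, which we call the root.

The children of a block of level $\ell\ge1$ are the blocks of level $\ell-1$ inside it. Their number is at most $\lceil m_\ell/m_{\ell-1}\rceil\le\min\{b,\,2m_\ell/m_{\ell-1}\}$. Define
\[
\theta_\ell=\frac{m_\ell\lfloor n/m_\ell\rfloor}{n}\in\Big[\frac12,1\Big],\qquad
\Y_\ell=\Big\{\frac{\phi(\nu_j)}{\theta_\ell}:j\le2^H\Big\},\qquad
\eta_\ell=(3A)^\ell\Big(2\gamma+\frac\Gamma n\Big).
\]
Let $\compress_\ell$ be the compressor with parameters $(\Y_\ell,\eta_\ell)$. For a block $I$ of level $0$ with record $x$, put $u_I=\phi(x)$. For a block $I$ of level $\ell\ge1$, put
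\begin{equation}\label{eq:merge}
u_I=\frac{m_{\ell-1}}{m_\ell}\sum_{J\text{ a child of }I}\compress_{\ell-1}(u_J).
\end{equation}
Algorithm~\ref{alg:main} evaluates this recursion in one pass.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A stream $\X$, a factorization, a codebook, and privacy parameters $\eps,\delta$.}
\For{$p=1,\dots,n$}{
read $X_p$\;
\For{$\ell=0,\dots,t-1$}{
\If{a block $I$ of level $\ell$ ends at position $p$}{
store the codes of $\compress_\ell(u_I)$ and delete the codes of the children of $I$\;
}}}
$\sigma\gets2\cdot3^{Lt+1}\sqrt{\ln(2/\delta)}/(\eps n)$\;
$\tilde u\gets u_{\mathrm{root}}+N(0,\sigma^2I)$\;
\KwRet a codeword $\nu_j$ minimizing $\qn{\phi(\nu_j)-\tilde u}$\;
\caption{The one-pass generator $\privsc$.}
\label{alg:main}
\end{algorithm}

\section{Private Synthetic Data}\label{sec:synthetic}

The output of Algorithm~\ref{alg:main} is a codeword, named by its $H$-bit index. The \emph{pure variant} runs the algorithm with parameters $(\eps/2,\delta_0)$, where $\delta_0=\eps2^{-H-1}/n$. With probability $1/n$, it then replaces the index by a uniformly random one.

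\subsection{Privacy}

\begin{theorem}\label{thm:privacy}
On neighboring streams, the vectors $u_{\mathrm{root}}$ are at Euclidean distance at most $3^{Lt+1}/n$. Algorithm~\ref{alg:main} is $(\eps,\delta)$-differentially private, and its pure variant is $\eps$-differentially private.
\end{theorem}
\begin{proof}
At each level, only the block $I$ containing the changed record is affected. Let $s_\ell=m_\ell\en{u_I-u_I'}$ for this block. Then $s_0\le2$. By~\eqref{eq:merge} and Lemma~\ref{lem:compress}(ii),
\[
s_{\ell+1}\le3^L(s_\ell+m_\ell\rho)\le3^L(s_\ell+1/4).
\]
Thus $s_{\ell+1}+1\le3^L(s_\ell+1)$, and $s_t\le3^{Lt+1}$. Since $m_t=n$, this is the first claim. Lemma~\ref{lem:gauss} and post-processing give the second.

The third is a standard mixing argument. Let $p$ and $p'$ be the probabilities that the pure variant outputs a given index on two neighbors. Then $p\le e^{\eps/2}p'+\delta_0$ and $p'\ge2^{-H}/n$. Hence $p\le(e^{\eps/2}+\eps/2)p'\le e^\eps p'$.
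\end{proof}

\subsection{Utility and Performance}

\begin{theorem}\label{thm:utility}
Given a factorization of width $\Gamma$ and a codebook of size $2^H$ and radius $\gamma$, Algorithm~\ref{alg:main} uses $\Lambda H$ bits of memory. For $\eps,\delta$ as in Theorem~\ref{thm:main}, its output $\nu$ satisfies $\E[W_\Q(\mu_\X,\nu)]\le\Delta_{\mathtt{noise}}+\Delta_{\mathtt{approx}}$ on every stream, where
\[
\Delta_{\mathtt{noise}}=\Lambda\cdot\frac{\Gamma\sqrt{\log k\log(1/\delta)}}{\eps n},\qquad
\Delta_{\mathtt{approx}}=\Lambda\gamma .
\]
For the pure variant, $\log(1/\delta)$ is replaced by $H$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Taking an optimal codebook and an optimal factorization in Theorems~\ref{thm:privacy} and~\ref{thm:utility} proves Theorem~\ref{thm:main}(a); the case $\Gamma_\star=0$ is trivial, as all queries are then constant. Theorem~\ref{thm:main}(b) is proved in Appendix~\ref{app:lower}.

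A direct implementation would write out long vectors during each update. For \emph{counting queries}, which take values in $\{0,1\}$, we can avoid this. We treat drawing one noise variable and rounding the noisy value as an elementary operation.

\begin{corollary}\label{cor:counting}
Let $\Q$ consist of $k$ counting queries on $\{0,1\}^d$, where $q(x)$ is computable in space $O(d)$ from $x$ and the index of $q$. Let $\alpha,\eps\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that $k$, $1/\alpha$, $1/\eps$ and $\log(1/\delta)$ are at most $d^{O(1)}$. A one-pass generator can output a synthetic dataset with expected error at most $\alpha$ in working space $d^{1+o(1)}/\alpha^2+O(\log n)$ bits, provided that
\[
n\ \ge\ d^{o(1)}\cdot
\begin{cases}
\sqrt{k\log(1/\delta)}\,/\,(\eps\alpha)&\text{under $(\eps,\delta)$-differential privacy},\\
\sqrt{kd}\,/\,(\eps\alpha^2)&\text{under $\eps$-differential privacy}.
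\end{cases}
\]
\end{corollary}

The proof is in Section~\ref{sec:cor}. The corollary covers marginals of every fixed order. Marginals distinguish all $2^d$ constant streams, so $\Omega(d)$ bits are necessary for small constant $\alpha$, even without privacy.

\subsection{Short Streams}

When $k$ is much larger than $d$, offline mechanisms need far fewer than $\sqrt k$ records. We can match them in near-optimal memory if access to the stream is slightly less restricted. In the next theorem, $\Ot$ hides powers of $\log(nkd/(\alpha\delta))$.

\begin{theorem}\label{thm:short}
Let $\Q$ be any $k$ counting queries on $\{0,1\}^d$, let $\alpha,\eps\in(0,1]$ and $\delta\in(0,1/2]$, and let $n\ge\Ot(\sqrt d/(\eps\alpha^2))$. There is an $(\eps,\delta)$-differentially private generator with $O(\log k)$ passes and $\Ot(d/\alpha^2)$ bits of memory whose error is at most $\alpha$ with probability $1-\delta$. There is also a one-pass generator with $\Ot(d/\alpha^2+d/(\eps\alpha))$ bits of memory that is $(\eps,\delta)$-differentially private for every order and has the same accuracy when the order is uniformly random.
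\end{theorem}

The proof is independent of the rest of the paper and appears in Appendix~\ref{app:short}.

\section{Measuring Utility}\label{sec:measure}

The codec of round $i$ is exact only on residuals of points $y\in\Y$, whereas the algorithm applies it to the residual of $u$. We know that $\qn{u-y}$ is small, but we have no useful bound on $\en{u-y}$. The next lemma shows that shrinking converts closeness on the queries into Euclidean closeness.

\begin{lemma}\label{lem:shrink}
Let $\kappa\ge0$, $\eta>0$ and $\tau=\kappa+(C+1)\eta$. Suppose that $v$ is within Euclidean distance $\Phi$ of $B_\kappa$ and that $\qn{v-v'}\le\eta$. Then
\[
\en{\shrink_\tau(v)-\shrink_\tau(v')}\le\frac{\Phi}{\sqrt{2C}} .
\]
\end{lemma}
\begin{proof}
Let $z=\shrink_\tau(v)$ and $z'=\shrink_\tau(v')$, and write $\lVert z\rVert_*=\sup_{w\in B_1}\langle z,w\rangle$. The projection $v-z$ maximizes $\langle z,\cdot\rangle$ over $B_\tau$. Therefore $\tau\lVert z\rVert_*=\langle z,v-z\rangle$, and in particular $\lVert z\rVert_*$ is finite.

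By hypothesis, $v=a+e$ and $v'=a'+e$ for some $a,a'\in B_{\kappa+\eta}$ and some $e$ with $\en e\le\Phi$. Hence
\[
\tau\lVert z\rVert_*=\langle z,a\rangle+\langle z,e\rangle-\en z^2\le(\kappa+\eta)\lVert z\rVert_*+\frac{\Phi^2}4 .
\]
This gives $\lVert z\rVert_*\le\Phi^2/(4C\eta)$, and the same argument applies to $z'$. By~\eqref{eq:firm} and the symmetry of $B_\eta$,
\[
\en{z-z'}^2\le\langle z-z',v-v'\rangle\le\eta\big(\lVert z\rVert_*+\lVert z'\rVert_*\big)\le\frac{\Phi^2}{2C}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}\textup{(iii)}]
Let $\Phi_i$ be the Euclidean distance from $y-h_i$ to $B_{\tau_i}$. Then $\Phi_0\le\en y\le2$. Suppose that $\Phi_{i-1}\le2$, and put
\[
p=\shrink_{\tau_i}(y-h_{i-1}),\qquad p'=\shrink_{\tau_i}(u-h_{i-1}).
\]
We have $p\in P_i$ and $\en p\le\Phi_{i-1}\le2$, so $G_i(p)=p$. By~\eqref{eq:round},
\[
y-h_i=(y-h_{i-1}-p)+\big(G_i(p)-G_i(p')\big)-\xi_i .
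\]
The first term lies in $B_{\tau_i}$. Lemma~\ref{lem:shrink} with $\kappa=\tau_{i-1}$ gives $\en{p-p'}\le\Phi_{i-1}/\sqrt{2C}$. Since $G_i$ is $2$-Lipschitz and $\sqrt{2C}\ge4n^{1/L}$,
\[
\Phi_i\le\tfrac12n^{-1/L}\,\Phi_{i-1}+\rho .
\]
In particular $\Phi_i\le2$, so the recursion holds in every round. As $L\ge2$, it yields $\Phi_L\le2^{1-L}/n+2\rho\le1/n$. By~\eqref{eq:norms} and $\eta\ge\Gamma/n$,
\[
\qn{y-h_L}\le\tau_L+\Gamma/n\le(L(C+1)+1)\eta=(A-1)\eta .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:utility}}\label{sec:proof}

For a block $I$ of level $\ell$, let $a_I=m_\ell^{-1}\sum_{p\in I}\phi(X_p)$. These vectors satisfy~\eqref{eq:merge} with compression omitted, and $a_{\mathrm{root}}=\phi(\mu_\X)$. We first show that each $a_I$ is near $\Y_\ell$. We then follow the compression error up the hierarchy, and finally add the noise.

\begin{lemma}\label{lem:blocks}
For every block $I$ of level $\ell$, there is $y\in\Y_\ell$ with $\qn{a_I-y}\le2\gamma$.
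\end{lemma}
\begin{proof}
Repeat the block $\lfloor n/m_\ell\rfloor$ times and pad the result with $x_0$ to length $n$. Since $\phi(x_0)=0$, the mean of $\phi$ over this stream is $\theta_\ell a_I$. Some codeword therefore satisfies $\qn{\theta_\ell a_I-\phi(\nu_j)}\le\gamma$. Divide by $\theta_\ell\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:tree}
For every block $I$ of level $\ell$, we have $\qn{u_I-a_I}\le\eta_\ell-2\gamma$.
\end{lemma}
\begin{proof}
At level $0$ we have $u_I=a_I$. Suppose the claim holds for a block $J$ of level $\ell$, and take $y$ from Lemma~\ref{lem:blocks}. Then $\qn{u_J-y}\le\eta_\ell$, so Lemma~\ref{lem:compress}(iii) gives
\[
\qn{\compress_\ell(u_J)-a_J}\le(A-1)\eta_\ell+2\gamma\le A\eta_\ell .
\]
The weights in~\eqref{eq:merge} sum to at most $2$. The error at level $\ell+1$ is thus at most $2A\eta_\ell\le\eta_{\ell+1}-2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
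The algorithm stores its position and the codes of at most $b$ blocks per level. By Lemma~\ref{lem:compress}(i) and~\eqref{eq:lambda}, this is $\Lambda H$ bits.

Let $g$ be the Gaussian noise. Some codeword is within $\gamma$ of $\mu_\X$, and the output is at least as close to $\tilde u$ as that codeword. By Lemma~\ref{lem:tree},
\[
W_\Q(\mu_\X,\nu)\le\gamma+2\qn{\tilde u-a_{\mathrm{root}}}\le2\eta_t+2\qn g .
\]
Each $\langle R_q,g\rangle$ is a centered Gaussian with standard deviation at most $\sigma\Gamma$, so $\E\qn g\le\sigma\Gamma\sqrt{2\ln(2k)}$. By~\eqref{eq:lambda}, $\eta_t\le\Lambda(\gamma+\Gamma/n)$ and $\sigma\le\Lambda\sqrt{\log(1/\delta)}/(\eps n)$. The bound follows.

In the pure variant, $\log(1/\delta_0)=O(H+\log n)=O(H\log n)$. The random replacement adds at most $2\Gamma/n$ to the expected error, by~\eqref{eq:norms}.
\end{proof}

\section{Proof of Corollary~\ref{cor:counting}}\label{sec:cor}

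We never write out a vector of length $k$; we recompute its coordinates when they are needed. In this section and in Appendix~\ref{app:codec}, $\Ot$ hides fixed powers of $\log d$.

A vector is \emph{available in space $S$} if a deterministic subroutine with $S$ bits of space returns any requested coordinate. A set with $h$-bit names is available in space $S$ if one such subroutine works for every member, given its name. In both cases we require the coordinates to be fractions over a common denominator, with the numerators and the denominator bounded by $d^{O(1)}$.

\begin{lemma}\label{lem:small}
Let $P\subset\R^k$ contain $0$, have $h$-bit names with $1\le h\le d^{O(1)}$, and be available in space $S$. Then $P$ has a codec of dimension $\Ot(h)$ with the following property. If the input to $\enc$ or $\dec$ is available in space $S$, then an approximation of the output, with any prescribed Euclidean error $d^{-O(1)}$, is available in space $S+\Ot(h)$.
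\end{lemma}

The proof is in Appendix~\ref{app:codec}.

\begin{proof}[Proof of Corollary~\ref{cor:counting}]
\emph{Parameters.} Let $N$ be a sufficiently large polynomial in $d$. If $n>N$, keep only a uniformly random set of $N$ positions, selected sequentially with two counters. For each fixed set, neighbors stay neighbors or become equal, so privacy is preserved. The expected sampling error is $O(\sqrt{\log k/N})\le\alpha/2$. We may therefore assume $n\le N$, which gives $\Lambda=d^{o(1)}$ and $L=O(\sqrt{\log d})$.

Repeat queries so that $k$ is a power of four. Take $\phi(x)=(q(x)-q(x_0))_{q}/\sqrt k$, a factorization of width $\sqrt k$. Then $B_\tau$ is a cube, and $\shrink_\tau$ acts on each coordinate separately.

Let the codebook consist of all datasets of $m=\lceil\ln(4k)/\gamma^2\rceil$ records. By Hoeffding's inequality, every distribution is within $\gamma$ of a codeword. Put $\lambda=\alpha/32$, and choose $\gamma=\alpha/d^{o(1)}$ to be the reciprocal of an integer with $2(3A)^t\gamma\le\lambda/8$. Then $H=md=d^{1+o(1)}/\alpha^2$. The assumption on $n$ gives $\eta_t\le\lambda/4$. It also gives $\qn g\le\lambda/4$ with probability at least $1-\lambda$, by a Gaussian tail bound.

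\emph{Updates.} Use the codecs of Lemma~\ref{lem:small}. Round all computed values of $\dec_i$ to one fixed grid of mesh $d^{-O(1)}$, and use these computed values both in the definition of $V_i$ and in Algorithm~\ref{alg:compress}. With sufficient precision,~\eqref{eq:round} still holds. Hence so do Lemma~\ref{lem:compress}(ii) and (iii), Theorem~\ref{thm:privacy}, and Lemma~\ref{lem:tree}. As in Lemma~\ref{lem:compress}(i), the codes of a block together with a codeword index take
\[
\beta=H(\log d)^{O(L)}=Hd^{o(1)}
\]
bits.

Name a member of $V_i$ by its codes, and a member of $P_i$ by a codeword index and a member of $V_{i-1}$; unused names denote $0$. Members of $V_i$ lie on the fixed grid and have norm $O(L)$, because $\dec_i(0)=0$. So the bounds on numerators and denominators are uniform over all rounds. If $V_{i-1}$ is available in space $S$, then $P_i$ is available in space $S+\Ot(\beta)$, and by Lemma~\ref{lem:small} so is $V_i$. By induction, every decoded vector is available in space $\Ot(L\beta)$. The same holds for the sums~\eqref{eq:merge} and for the inputs to $\enc_i$. An update therefore needs $\Ot(L\beta)$ bits beyond the $O(tb\beta)$ stored bits.

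\emph{Release.} The noisy vector is too long to store, so we compress it by the halving argument behind the median mechanism~\cite{rr}. Generate the answers $\tilde a_q=q(x_0)+\sqrt k\,\tilde u_q$ one at a time, clipped to $[0,1]$ and rounded to $O(\log d)$ bits. With probability at least $1-\lambda$, every $\tilde a_q$ is within $\lambda$ of $q(\mu_\X)$.

Maintain a list of pairs $(q,\tilde a_q)$, and call a codeword \emph{alive} if it is within $2\lambda$ of every listed answer. For each query $q$ in turn, compute a median $\hat a_q$ of the answers of the alive codewords. If $|\hat a_q-\tilde a_q|>2\lambda$, append $(q,\tilde a_q)$ and reset $\hat a_q$ to $\tilde a_q$. If no codeword remains alive, stop and output a fixed one. Each appended pair removes at least half of the alive codewords, so the list has at most $H+1$ entries. Every $\hat a_q$ can be recomputed from the list in space $\Ot(H)$ by enumerating the codebook. Finally, output a codeword minimizing $\max_q|q(\nu)-\hat a_q|$.

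This is post-processing of $\tilde u$, so the privacy proof is unchanged. If all noisy answers are accurate, then a codeword within $\gamma\le\lambda$ of $\mu_\X$ stays alive, and every $\hat a_q$ is within $3\lambda$ of $q(\mu_\X)$. The output then has error at most $7\lambda$, so its expected error is at most $8\lambda=\alpha/4$. Sampling adds at most $\alpha/2$, and the pure variant adds at most $1/n\le\alpha/4$.
\end{proof}

\section{Conclusion}

On long streams, the optimal error of approximately private synthetic data is the optimal non-private error in the given memory plus the optimal private error in unlimited memory, up to subpolynomial factors. This holds for every workload, because every workload has a near-optimal summary that is almost as insensitive to one record as the exact mean. It remains open whether the overhead can be made polylogarithmic, and whether one pass in arbitrary order can achieve the stream length of Theorem~\ref{thm:short} in near-linear memory.

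\appendix

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Let $\alpha$ be the worst-case expected error of the generator. We bound $\alpha$ from below by each term separately.

\paragraph{Memory.} Suppose $e_H>0$, and fix $0<\gamma<e_H$. Take a maximal family of streams whose empirical measures are pairwise more than $\gamma$ apart. It has more than $2^H$ members, since otherwise it would give a codebook of radius $\gamma$. Run the generator on a uniformly random member. An output with error at most $\gamma/2$ identifies that member. The final state takes at most $2^{H-1}$ values, so identification succeeds with probability at most $1/2$. Hence $\alpha\ge\gamma/4$, and so $\alpha\ge e_H/4$.

\paragraph{Privacy.} We use two results. Every matrix $F$ with $k$ rows has a square submatrix $V$, of some order $j$, with $|\det V|^{1/j}=\Omega(\gamma_2(F)/\log k)$~\cite[Theorem 3.1]{mnt}. Moreover, $V$ has a set of columns all of whose signed sums have $\ell_\infty$ norm at least $\frac12|\det V|^{1/j}$~\cite{lsv}. Write $w(x)=(q(x)-q(x_0))_q$. It follows that some $U\subseteq\Omega$ with $|U|\le k$ satisfies
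\begin{equation}\label{eq:disc}
\Big\lVert\sum_{x\in U}\chi_xw(x)\Big\rVert_\infty=\Omega(\Gamma_\star/\log k)\qquad\text{for all }\chi\in\{-1,1\}^U .
\end{equation}

Let $T=\lfloor1/\eps\rfloor$, and fix a nonempty $U'\subseteq U$. For $z\in\{0,1\}^{U'}$, form a stream $\X_z$ by reserving $T$ positions for each $x\in U'$ and filling them with $x$ if $z_x=1$. All other positions hold $x_0$. This fits because $kT\le n$. Choose $z$ uniformly, run the generator on $\X_z$, and let $\hat z$ minimize $W_\Q(\mu_{\X_{\hat z}},\nu)$. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:partial}
\Big\lVert\sum_{x\in U'}(z_x-\hat z_x)w(x)\Big\rVert_\infty\le\frac{40\alpha n}{T}.
\end{equation}

By group privacy, $\hat z$ is $(1,\delta')$-differentially private in each bit of $z$, with $\delta'\le(e-1)\delta/\eps<0.18$. Hence $\Pr[\hat z_x\ne z_x]\ge(1-\delta')/(1+e)>1/5$ for each $x$. With probability at least $1/9$, the two vectors therefore differ on at least a tenth of $U'$. Some outcome has this property and also satisfies~\eqref{eq:partial}. It assigns signs to at least a tenth of $U'$.

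Start with $U'=U$ and repeat on the unsigned elements. After $O(\log k)$ steps, all of $U$ is signed, and the signed sum has norm $O(\alpha\eps n\log k)$. By~\eqref{eq:disc}, $\alpha=\Omega(\Gamma_\star/(\eps n\log^2k))$.\qed

\section{Proof of Lemma~\ref{lem:small}}\label{app:codec}

\paragraph{An explicit extension.} Explicit forms of Kirszbraun's theorem are known; see~\cite{alm}. We verify one that is convenient here. For a $1$-Lipschitz map $f$ on a finite set $P'$, let $F(x)$ be the second component of the minimizer of
\[
\Psi_x(v,w)=\max_{p\in P'}\big\{\en{v-p}^2+\en{w-f(p)}^2-2\en{x-p}^2\big\}.
\]
If $x\in P'$, then $\Psi_x(x,f(x))=0$, and the term $p=x$ is positive at every other point. So $F$ extends $f$.

Substituting $v=2x+z$ gives $\Psi_x=\en{(z,w)-(-2x,0)}^2+g(z,w)-2\en x^2$, where $g$ is a maximum of affine functions that do not depend on $x$. The minimizer $(z,w)$ is thus a proximal map evaluated at $(-2x,0)$. For two inputs $x$ and $x'$, inequality~\eqref{eq:firm} gives
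\[
\en{z-z'}^2+\en{w-w'}^2\le-2\langle z-z',x-x'\rangle\le\en{z-z'}^2+\en{x-x'}^2 .
\]
Hence $F$ is $1$-Lipschitz. Other Lipschitz constants follow by scaling $f$.

The minimizer lies in the convex hull of the points $(p,f(p))$, since projecting onto that hull increases no term of $\Psi_x$. Also, $\Psi_x$ exceeds its minimum by at least the squared distance to the minimizer. When all dimensions and norms are $d^{O(1)}$, the function $\Psi_x$ is $d^{O(1)}$-Lipschitz on a box containing the hull. Exhaustive search over a grid of mesh $d^{-O(1)}$ in that box therefore finds $F(x)$ to any prescribed error $d^{-O(1)}$. The search holds a constant number of vectors and one name of a point of $P'$.

\paragraph{Halving the dimension.} To keep those vectors short, we reduce the dimension in stages. Let $J=\lceil\log_2k\rceil$ and $\zeta=1/(4J)$, and let $s=\Theta(\zeta^{-2}(h+J))$ be a sufficiently large power of four. If $k\le s$, the identity is a suitable codec. Otherwise, pad with zeros to dimension $2^js$, where $j\le J$.

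One stage cuts a vector into pieces of length $2s$. Let $P'$ be the set of all pieces of the current images of points of $P$, so that $|P'|\le2^{h+J}$. We use the following form of the Johnson--Lindenstrauss lemma~\cite{cw}. Take a matrix with $s=\Omega(\zeta^{-2}\log(1/\beta))$ rows whose entries are $O(\log(1/\beta))$-wise independent and uniform in $\{\pm s^{-1/2}\}$. It preserves the norm of a fixed vector within a factor $1\pm\zeta$ with probability $1-\beta$.

By a union bound, some seed of $\Ot(h)$ bits gives a matrix that preserves all distances in $P'$ in this sense. Find the first such seed by enumeration, and divide the matrix by $1+\zeta$. On $P'$ the resulting map is $1$-Lipschitz, and its inverse is $(1-2\zeta)^{-1}$-Lipschitz. Extend both maps by the formula above and apply them piece by piece, which preserves their Lipschitz constants.

Let $\enc$ be the composition of the $j$ forward maps. Let $\dec$ be the composition of the inverse maps in reverse order, followed by removal of the padding. Since $(1-2\zeta)^{-J}\le2$, this is a codec for $P$.

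On $P$ every stage is linear with rational entries, so the images of $P$ can be computed exactly with $\Ot(1)$-bit numbers. On other inputs, the error of each stage is amplified by at most $2$ in the later stages. Each stage obtains the piece it needs by calling the preceding stage. The recursion has depth $O(J)$, and each level holds $\Ot(h)$ bits. At most one call to the subroutines for $P$ and for the input is active at a time. The total space is $S+\Ot(h)$.\qed

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

We simulate a version of boosting for queries~\cite{drv}. A small non-private sample proposes which queries to count, and rejection sampling removes its influence on the output.

Let $\gamma=\alpha/12$, let $\beta$ be a small constant multiple of $\delta$, and let $T$ be the least odd integer above $3\ln k$. Use the codebook of all datasets of $\lceil\ln(4k)/\gamma^2\rceil$ records. It has $H=\Ot(d/\alpha^2)$, and every distribution is within $\gamma$ of a codeword. Round $i\le T$ reads at least $n'=\lfloor n/(T+1)\rfloor$ records, with empirical measure $\mu_i$. Call a distribution $\omega$ a \emph{good guide} if $W_\Q(\omega,\mu_i)\le\gamma/T$ for all $i$.

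\paragraph{The ideal mechanism.} Given the codewords $\nu^{(1)},\dots,\nu^{(i-1)}$ chosen in earlier rounds, define
\[
s_i(q,\mu)=\sum_{j<i}\min\Big\{1,\ \big(|q(\nu^{(j)})-q(\mu)|/\gamma-4\big)_+\Big\}.
\]
Then $|s_i(q,\mu)-s_i(q,\mu')|\le(T/\gamma)W_\Q(\mu,\mu')$. In round $i$, draw $N=\lceil100(H+\ln(T/\beta))\rceil$ independent queries with probabilities proportional to $e^{s_i(q,\mu_i)}$. Answer each on $\mu_i$ with Laplace noise of scale $\gamma/\ln(TN/\beta)$. Let $\nu^{(i)}$ be a codeword with the least maximum deviation from these answers. At the end, output a codeword whose answers are nearest in $\ell_\infty$ to the medians of $q(\nu^{(1)}),\dots,q(\nu^{(T)})$.

Each of the $2TN$ draws and answers is $\eps_0$-differentially private, with $\eps_0=\Ot(1/(\gamma n'))$. By advanced composition~\cite{drv}, the mechanism is $(\eps/2,\beta)$-differentially private once $\eps_0\sqrt{TN\ln(1/\beta)}$ is at most a small constant times $\eps$. The assumption on $n$ ensures this.

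\paragraph{Accuracy.} Fix a good guide $\omega$. With probability $1-\beta$, all noise variables are at most $\gamma$ in absolute value. On the queries drawn in round $i$, the codeword $\nu^{(i)}$ is then within $3\gamma$ of $\mu_i$, and so within $4\gamma$ of $\omega$.

Call a query \emph{bad} in round $i$ if $|q(\nu^{(i)})-q(\omega)|>4\gamma$. Since $T2^H(0.99)^N\le\beta$, a union bound over codewords shows that, except with further probability $\beta$, the bad queries have sampling probability at most $1/100$ in every round. Their share of the weights $e^{s_i(q,\omega)}$ is then at most $e^2/100$. Only bad queries gain weight, each by a factor at most $e$. So the total weight grows by a factor at most $1+(e-1)e^2/100<e^{1/6}$ per round, and
\[
s_{T+1}(q,\omega)\le\ln k+T/6<T/2\qquad\text{for every }q .
\]
Each median is therefore within $5\gamma$ of $q(\omega)$, and the output is within $11\gamma$ of $\omega$. If $W_\Q(\omega,\mu_\X)\le\gamma$, its error is at most $\alpha$.

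\paragraph{Simulation.} Suppose a guide $\omega$ is stored. Before round $i$, draw $20N$ independent queries with probabilities proportional to $e^{s_i(q,\omega)}$, and count them exactly during the round. Then accept each independently with probability
\[
\min\big\{1,\ e^{s_i(q,\mu_i)-s_i(q,\omega)-1}\big\},
\]
and use the first $N$ accepted queries. If there are fewer than $N$, output a fixed codeword.

For a good guide, the exponential lies in $[e^{-2},1]$. The accepted queries then have exactly the ideal distribution. By a Chernoff bound, fewer than $N$ are accepted with probability at most $e^{-N/2}\le\beta/T$. For every good guide, the simulation is thus within total variation distance $\beta$ of the ideal mechanism, which does not depend on the guide. Besides the guide, it stores $T$ codewords and $20N$ queries with counters, which is $\Ot(d/\alpha^2)$ bits.

\paragraph{Several passes.} Use one pass to sample $\Ot(1/\alpha^2)$ records as the guide, and one pass for each round, so that $\mu_i=\mu_\X$. The guide is good with probability $1-\beta$. On every input, the output is within total variation distance $2\beta$ of the ideal mechanism. It is therefore $(\eps,O(\beta))$-differentially private, and accurate with probability $1-O(\beta)$.

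\paragraph{One pass.} Cut the stream into segments $0,\dots,T$ of length $n'$, discard the remainder, and use segment $i\ge1$ in round $i$. From each segment $i$, store $m$ records at random distinct positions, with empirical measure $\omega_i$. The guide is $\omega_0$. Put $\kappa=\gamma/(5T)$, and let $Z$ be Laplace noise of scale $2/(\eps m)$. Release the result of the simulation only if
\[
\max_iW_\Q(\omega_i,\omega_0)+Z\le3\kappa,
\]
and otherwise release a fixed codeword. For fixed sample positions the maximum has sensitivity $1/m$, so this test is $\eps/2$-differentially private.

Choose $m=\Ot(1/\alpha^2+1/(\eps\alpha))\le n'$ so that, with probability $1-\beta$, both $|Z|\le\kappa$ and $W_\Q(\omega_i,\mu_i)\le\kappa$ for all $i\ge1$. On this event, passing the test implies that the guide is good. Hence, for every order, the output is within total variation distance $2\beta$ of running the test and then, if it passes, the ideal mechanism with independent coins. Composition gives $(\eps,O(\beta))$-differential privacy.

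In a uniformly random order, each $\omega_i$ is a uniform sample of the whole stream. With probability $1-O(\beta)$, all of them are within $\kappa$ of $\mu_\X$, the test passes, and the output is accurate.\qed

\end{document}
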